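\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\msign}{\operatorname{msign}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Simplifying the Convergence Analysis of Zeroth-Order Spectral Optimization with One Random Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

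\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) optimizers train large models from function values alone. ZO-MOPI, due to Chen and Ma, speeds them up by orthogonalizing only the leading directions of a subspace momentum. Its convergence proof runs on a smoothed objective, imports a lemma about that objective, and then uses a subspace version of the lemma that is not proved. In this work, we prove the same theorem in three short steps and without auxiliary lemmas. We translate the whole trajectory by one random matrix and count the translation as one more step of the algorithm, so that a single telescoping sum for the original objective accounts for both descent and smoothing. The proof needs no additional assumption, and it improves the bias term from $\mu^2L^2d_{sub}^2$ to $\mu^2L^2$. Furthermore, when the momentum starts at zero and there are at most $d_{sub}/2$ queries per step, a second short argument obtains the original bound with no descent analysis at all.
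\end{abstract}

\section{Introduction}
\label{sec:intro}
Back-propagation accounts for much of the memory needed to fine-tune a large language model. ZO methods avoid it by estimating gradients from forward passes~\citep{malladi2023}, at the price of very noisy estimates. The noise is a particular problem for Muon~\citep{jordan2024}, which gives every singular direction the same weight. \citet{chen2026} therefore proposed ZO-MOPI, which keeps $k$ dominant directions and tracks them by streaming power iteration (SPI). Their main theorem (Theorem~4.2 there) bounds the average squared gradient norm by an $\mathcal{O}(T^{-1/2})$ term, a momentum error and a smoothing bias.

The original proof establishes convergence for a smoothed objective $f_\mu$ and then transfers it to the objective $f$. For this it needs the smoothness of $f_\mu$ and comparisons between the values and the gradients of the two functions. These come from their Lemma~B.1, whose proof is deferred to \citet{liu2018}. The gradient comparison in that lemma depends on the ambient dimension, so a further step, asserted without proof, replaces this dimension by the subspace dimension $d_{sub}$.

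We remove both the lemma and the dimension-reduction step. Our proof consists of one telescoping sum for $f$, one Cauchy--Schwarz inequality and one triangle inequality, and no dimension enters it. Theorem~\ref{thm:main} states the result, and Appendix~\ref{app:convergence} is its entire proof. Proposition~\ref{prop:floor} is a separate complement that the main proof does not use.

\section{Related Work}
\label{sec:related}

\paragraph{Smoothing in ZO optimization.}
Analyzing a ZO method through a smoothed objective is standard~\citep{flaxman2005,ghadimi2013,nesterov2017}, and we take the random iteration index from \citet{ghadimi2013}. Bounding the smoothing bias directly by the Lipschitz continuity of $\nabla f$ is also known; see \citet{berahas2022}. Auxiliary shifted sequences appear in other analyses of stochastic methods~\citep{mania2017,kleinberg2018}. Our shift is constant in time and independent of the algorithm.

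\paragraph{Convergence of spectral optimization methods.}
\citet{kovalev2025} analyzes Muon as a trust-region method, \citet{shulgin2025} allow an additive error in the orthogonalized direction, and \citet{dolatabadi2026} treat top-$k$ updates. ZO variants are studied by \citet{petrov2025} and \citet{lang2026}. These guarantees have different hypotheses and conclusions from the one considered here, whose only earlier proof known to us is that of \citet{chen2026}. We keep two ideas from that proof: the use of the descent inequality, and the comparison of the computed direction with the exact direction of the projected gradient.

\paragraph{Polar factors and random subspaces.}
Proposition~\ref{prop:floor} combines two familiar facts, which we reprove in the form needed. The sensitivity of a rectangular polar factor is governed by its smallest singular value~\citep{li1995}. A random $N$-dimensional subspace of $\R^d$ captures on average a fraction $N/d$ of the squared norm of a fixed vector, as used in stochastic subspace descent~\citep{kozak2021}.

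\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Notations}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\rms{\mathbf{Z}}=(\E\|\mathbf{Z}\|_F^2)^{1/2}$ for the $L^2$ norm of a random matrix. The index $\tau$ is uniform on $\{0,\dots,T-1\}$ and independent of everything else. If $\bG\in\R^{r\times n}$ has singular value decomposition (SVD) $\sum_i\sigma_i\bp_i\bq_i^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$, then $\msign_k(\bG)=\sum_{i\le k}\bp_i\bq_i^\top$, with ties broken measurably. Thus $\langle\bG,\msign_k(\bG)\rangle=\sum_{i\le k}\sigma_i$.

\paragraph{Smooth objectives}
The objective $f:\R^{m\times n}\to\R$ has an $L$-Lipschitz gradient, as does any average of $L$-smooth losses $f_i$. Its infimum $f^*$ is finite, and $\Delta_0=f(\bX_0)-f^*$ for a fixed starting point $\bX_0$. Integrating $\langle\nabla f(\bX+s\bD)-\nabla f(\bX),\bD\rangle\le Ls\|\bD\|_F^2$ over $s\in[0,1]$ gives the descent inequality
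\begin{equation}
f(\bX+\bD)-f(\bX)\le\langle\nabla f(\bX),\bD\rangle+\tfrac{L}{2}\|\bD\|_F^2 .
\label{eq:descent}
\end{equation}

\paragraph{ZO-MOPI}
At step $t$ the algorithm holds a matrix $\bA_t\in\R^{m\times r}$ with orthonormal columns, which is resampled periodically. It draws $N$ independent standard Gaussian matrices $\bB_t^{(i)}$ in $\R^{r\times n}$, a space of dimension $d_{sub}=rn$. Let $c_t^{(i)}$ be the central difference quotient of the loss at $\bX_t$ along $\bA_t\bB_t^{(i)}$, with radius $\mu>0$. The update is
\[
\bM_t=\beta\widetilde{\bM}_{t-1}+\frac{1-\beta}{N}\sum_{i=1}^Nc_t^{(i)}\bB_t^{(i)},
\qquad
\bX_{t+1}=\bX_t-\eta\bA_t\bO_t ,
\]
where $\widetilde{\bM}_{t-1}$ is the previous momentum, mapped linearly to the current basis. SPI computes $\bO_t=\bU_t\bV_t^\top$, where $\bV_t=\mathrm{QR}(\bM_t^\top\bM_t\bV_{t-1})$ has $k\le r$ orthonormal columns and $\bU_t$ is $\bM_t\bV_t$ with its nonzero columns normalized. Consequently
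\begin{equation}
\|\bA_t\bO_t\|_F^2=\|\bU_t\|_F^2\le k .
\label{eq:step}
\end{equation}

\paragraph{Smoothed gradients}
The hypotheses of the theorem refer to $f_\mu(\bX)=\E_\bu f(\bX+\mu\bu)$. \citet{chen2026} draw $\bu$ from a symmetric law on the unit ball. We allow any law with $\E\bu=0$ and $\E\|\bu\|_F^2\le1$, and set
\[
\bH_t=\nabla f_\mu(\bX_t)=\E_\bu\nabla f(\bX_t+\mu\bu),\qquad
\bG_t^\mu=\bA_t^\top\bH_t,\qquad
\bO_t^*=\msign_k(\bG_t^\mu).
\]
Since $\nabla f$ grows at most linearly, differentiation under the expectation is valid. By \eqref{eq:step} the iterates $\bX_0,\dots,\bX_T$ lie in a fixed ball, so all expectations of function values and gradients below are finite.

\paragraph{The guarantee of Chen and Ma}
Besides smoothness and a bound on the variance of the $\nabla f_i$, their theorem uses constants $\alpha>0$, $L_m$ and $\sigma_M$ such that, for all $t<T$,
\begin{equation}
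\alpha\|\bH_t\|_F^2\le\sum_{i\le k}\sigma_i(\bG_t^\mu),\qquad
\|\bO_t-\bO_t^*\|_F\le L_m\|\bM_t-\bG_t^\mu\|_F,\qquad
\rms{\bM_t-\bG_t^\mu}\le\sigma_M .
\label{eq:source_hyp}
\end{equation}
The first condition is their definition of the spectral concentration constant. The second is their local Lipschitz hypothesis on $\msign_k$, as their proof applies it. Their Equation~(9) identifies the SPI output $\bO_t$ with $\msign_k(\bM_t)$, and we follow that convention. For $\eta=\Theta(\sqrt{(\Delta_0+L\mu^2)/(LkT)})$, their conclusion is
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bX_t)\|_F^2
\le\mathcal{O}\left(\frac1\alpha\sqrt{\frac{(\Delta_0+L\mu^2)Lk}{T}}+\frac{L_m^2\sigma_M^2}{\alpha^2}+\mu^2L^2d_{sub}^2\right).
\label{eq:source}
\end{equation}

\section{Method}
\label{sec:method}
In this section, we explain the idea of the proof and then state our results.

\paragraph{How the shifted path is constructed.}
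Draw a single $\bu$, independent of the entire run, and follow $f$ along the path
\begin{equation}
\bX_0\ \longrightarrow\ \bX_0+\mu\bu\ \longrightarrow\ \bX_1+\mu\bu\ \longrightarrow\ \cdots\ \longrightarrow\ \bX_T+\mu\bu .
\label{eq:path}
\end{equation}
The first move has mean zero, so on average it raises $f$ by at most $L\mu^2/2$. The remaining moves are the steps of the algorithm, and the gradients met along them average to the matrices $\bH_t$ in the hypotheses. The path starts at height $f(\bX_0)$ and cannot end below $f^*$. We therefore need no information about the smoothness, the values or the infimum of $f_\mu$.

\paragraph{Why averaged hypotheses are enough.}
We average over time before estimating any error. The proof then concerns the single number $\rms{\bH_\tau}$, and it uses only two immediate consequences of \eqref{eq:source_hyp}:
\begin{align}
\alpha\rms{\bH_\tau}^2&\le\E\langle\bG_\tau^\mu,\bO_\tau^*\rangle, \tag{A1}\label{eq:A1}\\
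\rms{\bO_\tau-\bO_\tau^*}&\le L_m\sigma_M. \tag{A2}\label{eq:A2}
\end{align}
Unlike \eqref{eq:source_hyp}, these conditions tolerate an occasional subspace that misses the gradient, or an occasional step with no spectral gap.

\subsection{A Note on Convergence}
\label{sec:theory}
Our main result holds for every choice of $N$, $\beta$, resampling interval and initial momentum, and it does not need the variance assumption. The proof is in Appendix~\ref{app:convergence}.

\begin{theorem}
\label{thm:main}
Suppose $f$ is $L$-smooth and \eqref{eq:source_hyp} holds, or more generally \eqref{eq:A1} and \eqref{eq:A2} hold. Then for every $\eta>0$ the iterates of ZO-MOPI satisfy
\begin{equation}
\rms{\nabla f(\bX_\tau)}\le\sqrt{\frac{\varepsilon}{\alpha}}+\frac{L_m\sigma_M}{\alpha}+L\mu,
\qquad\text{where}\quad
\varepsilon=\frac{\Delta_0+L\mu^2/2}{\eta T}+\frac{Lk\eta}{2}.
\label{eq:main}
\end{equation}
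In particular, if $\eta=c\sqrt{(\Delta_0+L\mu^2)/(LkT)}$ with $c>0$, then
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bX_t)\|_F^2
\le\frac{3}{\alpha}\Big(\frac1c+\frac c2\Big)\sqrt{\frac{(\Delta_0+L\mu^2)Lk}{T}}+\frac{3L_m^2\sigma_M^2}{\alpha^2}+3\mu^2L^2 .
\label{eq:rate}
\end{equation}
Since $d_{sub}\ge1$, taking $c=\Theta(1)$ gives \eqref{eq:source}.
\end{theorem}

\subsection{A Note on the Error Floor}
\label{sec:floor}
The original analysis makes two idealizations. It treats one SPI step as an evaluation of $\msign_k$, and it uses one fixed smoothing law, although the queries are Gaussian in a changing subspace. When there are few queries, neither idealization is needed, and neither is the descent inequality. The proof is in Appendix~\ref{app:floor}.

\begin{proposition}
\label{prop:floor}
Let $r<n$ and $N\le d_{sub}/2$, and start the momentum at zero. Suppose $f$ is $L$-smooth, \eqref{eq:A1} holds, and $\rms{\bM_0-\bG_0^\mu}\le\sigma_M$. Suppose also that, with probability at least $1/2$, the exact SVD map $\msign_k$ is uniquely defined and $L_m$-Lipschitz on some neighborhood of $\bG_0^\mu$. Then, whatever the learning rate and the SPI outputs,
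\[
\rms{\nabla f(\bX_\tau)}\le\frac{2L_m\sigma_M}{\alpha}+L\mu .
\]
If $\bH_t$ is instead defined throughout as $\E_\bB\nabla f(\bX_t+\mu\bA_t\bB)$ with $\bB$ standard Gaussian, the same holds with $L\mu\sqrt{d_{sub}}$ in place of $L\mu$. In both cases \eqref{eq:source} follows.
\end{proposition}

The experiments of \citet{chen2026} use $r=64$ and $N\le16$, well inside this range. Their pseudocode leaves the initial momentum unspecified, and zero is the usual choice. The proposition also shows a limitation of \eqref{eq:source}: in this regime the bound holds even for iterates that never move, so it does not certify progress.

If one drops the convention $\bO_t=\msign_k(\bM_t)$ outside this regime, we do not claim \eqref{eq:source}, and the original proof does not cover that case either. With the Lipschitz hypothesis imposed on the exact map at the pairs $(\bM_t,\bG_t^\mu)$, the triangle inequality gives \eqref{eq:A2}, and hence Theorem~\ref{thm:main}, with $L_m\sigma_M$ increased by the SPI error $\rms{\bO_\tau-\msign_k(\bM_\tau)}$.

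\section{Conclusion}
\label{sec:conclusion}
We derived the convergence theorem for ZO-MOPI from the descent inequality along one shifted path. The argument is self-contained, needs the hypotheses only on average, and removes the dimension from the smoothing bias. With few queries and zero initial momentum, the original bound already follows from the tracking error at the first step. A natural next problem is to bound the time-averaged error in \eqref{eq:A2} for SPI directly.

\appendix

\section{Convergence Analysis}
\label{app:convergence}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
First, sum \eqref{eq:descent} along the path \eqref{eq:path} and use \eqref{eq:step}:
\begin{align*}
-\Delta_0\le f(\bX_T+\mu\bu)-f(\bX_0)
\le{}&\mu\langle\nabla f(\bX_0),\bu\rangle+\frac{L\mu^2}{2}\|\bu\|_F^2\\
&-\eta\sum_{t=0}^{T-1}\langle\nabla f(\bX_t+\mu\bu),\bA_t\bO_t\rangle+\frac{TLk\eta^2}{2}.
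\end{align*}
Average over $\bu$ with the run held fixed. The first inner product vanishes, and the $t$-th summand becomes $\langle\bH_t,\bA_t\bO_t\rangle=\langle\bG_t^\mu,\bO_t\rangle$. Averaging over the run and dividing by $\eta T$ gives $\E\langle\bG_\tau^\mu,\bO_\tau\rangle\le\varepsilon$.

Next, let $x=\rms{\bH_\tau}$. Since $\bA_\tau$ has orthonormal columns, $\rms{\bG_\tau^\mu}\le x$. By \eqref{eq:A1}, Cauchy--Schwarz and \eqref{eq:A2},
\[
\alpha x^2\le\E\langle\bG_\tau^\mu,\bO_\tau\rangle+\E\langle\bG_\tau^\mu,\bO_\tau^*-\bO_\tau\rangle\le\varepsilon+xL_m\sigma_M .
\]
Thus $x\,(x-L_m\sigma_M/\alpha)\le\varepsilon/\alpha$, so the smaller factor $x-L_m\sigma_M/\alpha$ is at most $\sqrt{\varepsilon/\alpha}$.

Finally, $\|\nabla f(\bX_t)-\bH_t\|_F\le\E_\bu\|\nabla f(\bX_t)-\nabla f(\bX_t+\mu\bu)\|_F\le L\mu$. The triangle inequality gives $\rms{\nabla f(\bX_\tau)}\le x+L\mu$, which proves \eqref{eq:main}. For the stated learning rate we have $\varepsilon\le(\frac1c+\frac c2)\sqrt{(\Delta_0+L\mu^2)Lk/T}$, and squaring \eqref{eq:main} with $(a_1+a_2+a_3)^2\le3\sum_ia_i^2$ gives \eqref{eq:rate}.
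\end{proof}

\section{Analysis of the Error Floor}
\label{app:floor}

\subsection*{Proof of Proposition~\ref{prop:floor}}

\begin{proof}
On the event where the Lipschitz hypothesis holds, write the SVD $\bG_0^\mu=\sum_{i=1}^r\sigma_i\bp_i\bq_i^\top$. Since $r<n$, there are unit vectors $\bq\ne\bq_k$ arbitrarily close to $\bq_k$ and orthogonal to every other $\bq_i$. Replacing $\bq_k$ by $\bq$ preserves the singular values. It moves the matrix by $\sigma_k\|\bq-\bq_k\|_2$ and its $\msign_k$ by $\|\bq-\bq_k\|_2$. Hence $L_m\sigma_k\ge1$, and $L_m^2\|\bG_0^\mu\|_F^2\ge k$ on this event. It follows that $L_m^2\rms{\bG_0^\mu}^2\ge k/2$.

Because the momentum starts at zero, $\bM_0$ lies in the span of $\bB_0^{(1)},\dots,\bB_0^{(N)}$. The orthogonal projection $\Pi$ of $\R^{r\times n}$ onto this span is independent of $\bG_0^\mu$. It has trace $N$ almost surely and a rotation-invariant law, so $\E\Pi=(N/d_{sub})\,\mathrm{Id}$. Therefore
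\[
\sigma_M^2\ge\rms{\bG_0^\mu-\Pi\bG_0^\mu}^2=\Big(1-\frac{N}{d_{sub}}\Big)\rms{\bG_0^\mu}^2\ge\frac{k}{4L_m^2}.
\]

Let $x=\rms{\bH_\tau}$. Since $\|\bO_\tau^*\|_F\le\sqrt k$, \eqref{eq:A1} and Cauchy--Schwarz give $\alpha x^2\le\sqrt k\,x$. Hence $x\le\sqrt k/\alpha\le2L_m\sigma_M/\alpha$. It remains to add the bias $\|\nabla f(\bX_t)-\bH_t\|_F$, as in Appendix~\ref{app:convergence}. This is at most $L\mu$ for the fixed law, and at most $L\mu\,\E\|\bB\|_F\le L\mu\sqrt{d_{sub}}$ for Gaussian smoothing in the current subspace.
\end{proof}

\end{document}
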